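# Sparse Hebbian networks with inhibition recall arbitrary tempo changes of a rapidly pulsed tutor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A song or a movement has fast and slow parts, and its memory must preserve their durations. Farrell and Pehlevan computed the tempo at which a Hebbian network recalls an evenly timed sequence, but found that recall in their model spreads out and distorts changes of tempo. We prove that the same learning rule and rate equation can store arbitrary tempo changes in one presentation. The setting has sparse random patterns, steep neuronal gain, fixed global inhibition, and a tutor that delivers each pattern as a pulse of fixed shape. The kernel may have any exponentially decaying spike-timing shape of the classical kind, with net potentiation for coincident pulses. The gaps between pulses may vary in any way between a positive minimum and a small maximum $T$. With high probability, recall does not spread. Away from the ends of the sequence, every elapsed tutor time is reproduced up to one dilation factor, with absolute error $O(T)$ plus relative error $O(T)$. The factor is the growth rate of an explicit linear renewal equation. The theorem holds for $N$ neurons at small coding level $p$, with $pN$ at least a large multiple of $\log N$, and for up to a small constant times $N/(p\log(1/p))$ patterns.

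Hebbian learning | sequence timing | spike-timing-dependent plasticity | renewal equation

**Significance.** Hebbian plasticity readily stores the order of events. Models that also store their durations typically add transmission delays, a slow timing variable, or optimized weights. We show that, for sparse and closely spaced pulses of activity, spike-timing-dependent plasticity and uniform inhibition suffice. The speed of replay is set by the plasticity kernel, and the sequence can be long enough to carry a constant number of bits per synapse.

---

A tutor signal drives a recurrent network through a sequence, the synapses change, and a cue later sets off the sequence again. This is the standard Hebbian account of how a practiced behavior becomes automatic (1–5). To describe a real behavior, it must explain how the network remembers which passages were fast and which were slow.

Farrell and Pehlevan (1) studied this question for general plasticity kernels. For Gaussian patterns and an evenly timed tutor, they derived a mean-field formula for the recall tempo. When the tutor changed tempo, their simulated network slowed ahead of a fast passage, became less regular, and was slow to regain its earlier tempo. The overlaps with the patterns also broadened and shrank along the sequence. They asked for an improved model, and suggested nonlinear plasticity, modulated interactions, or delays.

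We give a positive answer that needs none of these mechanisms. We keep their bilinear learning rule and first-order rate equation. We use sparse patterns, add uniform inhibition, and let the tutor pulse each pattern instead of holding it. For steep neurons and closely spaced pulses, we prove that the finite network replays the tutor's timing at one uniform speed, up to errors controlled by the largest gap. No regularity is required of the tempo: it may jump after every pulse, and its range may be as wide as desired.

The proof rests on a linear structure within the nonlinear dynamics. Inhibition confines activity to the patterns receiving nearly the largest input. The exponential of the time at which this maximum reaches a given point of the sequence then obeys a linear renewal equation, in which the density of the patterns does not appear.

## Results

**Sequence Model.** Time is measured in units of the neuronal time constant $\tau$. There are $P$ independent patterns. Pattern $\mu$ is a set $S_\mu$ containing each of the $N$ neurons independently with probability $p$. Put $K=pN$ and $\boldsymbol\xi^\mu=\mathbf 1_{S_\mu}-p\mathbf 1$.

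The tutor pulses the patterns at deterministic times $x_1<\dots<x_P$. Each pulse decays with a fixed time constant $\tau_0>0$, so the centered activity during learning is

$$\boldsymbol r^{\rm tut}(t)=\sum_{\mu:\,x_\mu\le t}\tau_0^{-1}e^{-(t-x_\mu)/\tau_0}\,\boldsymbol\xi^\mu .\tag{1}$$

For $\tau_0=1$ this is the response of a leaky neuron to instantaneous kicks. We apply the rule of ref. 1 with kernel $w$ and learning rate $1/K$, and set $W_{ii}=0$. For $i\ne j$,

$$W_{ij}=\frac1K\iint_{\mathbb R^2} w(s-t)\,r^{\rm tut}_i(s)\,r^{\rm tut}_j(t)\,ds\,dt=\frac1K\sum_{\mu,\nu}\kappa(x_\mu-x_\nu)\,\xi^\mu_i\xi^\nu_j,\tag{2}$$

where

$$\kappa(x)=\frac1{2\tau_0}\int_{\mathbb R}e^{-|y|/\tau_0}\,w(x+y)\,dy .$$

During recall the tutor is absent, and

$$\dot{\boldsymbol r}=-\boldsymbol r+\boldsymbol\sigma,\qquad z_i=(W\boldsymbol r)_i-\gamma\,(n-n_*),\qquad n=\frac1K\sum_j r_j .\tag{3}$$

The output is $\sigma_i=\phi(z_i+\eta_i(t))$, with a sigmoid $\phi$ and noise $\eta_i$. The term containing $\gamma$ consists of uniform inhibitory weights and a constant drive.

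We need only one property of the output. Call a solution of Eq. 3 an *$\varepsilon$-trajectory* if $\boldsymbol\sigma(t)\in[0,1]^N$ is measurable and, at all times,

$$\sum_{i:\,z_i\le-\varepsilon}\sigma_i+\sum_{i:\,z_i\ge\varepsilon}(1-\sigma_i)\le\varepsilon K .\tag{4}$$

This covers every nondecreasing $\phi:\mathbb R\to[0,1]$ with $\phi(-\varepsilon/2)\le\varepsilon p$ and $\phi(\varepsilon/2)\ge1-\varepsilon p$, under any noise with $|\eta_i|\le\varepsilon/2$. The noise may be adversarial.

We follow the overlap with each pattern and the output of its neurons:

$$q_\mu=\frac1K\boldsymbol\xi^\mu\cdot\boldsymbol r,\qquad \sigma^\mu=\frac1K\sum_{i\in S_\mu}\sigma_i .$$

The following assumptions hold throughout.

**Kernel shape:** $w$ is measurable, bounded, and exponentially decaying. It is nonincreasing on $(0,\infty)$ and nonpositive on $(-\infty,0)$.

**Net potentiation:** $A_+>A_-$, where $A_\pm=\pm\int_0^\infty e^{-u}w(\pm\tau_0u)\,du$. Equivalently, $\kappa(0)>0$.

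**Inhibition:** $\gamma>\kappa_{\max}:=\max\kappa$, and $n_*\ge2$.

**Cue:** A number $n_0>\gamma n_*/(\gamma-\kappa_{\max})$ is fixed. A cue for pattern $\mu$ is any $\boldsymbol r(0)\in[0,2n_0]^N$ supported on $S_\mu$ with $n(0)=n_0$. In particular, about half of the pattern suffices.

**Related Works.** Early sequence models obtain their timing from delayed or slowly filtered synapses (2–4). For rate networks without delays, mean-field theory describes capacity (5), speed control (6), and the dependence of tempo on the kernel (1).

Closest to our problem, Veliz-Cuba et al. (7) learn event durations using one population per event and a slow time-tracking process matched to the plasticity. Aguettaz and Loeliger (8) show numerically that long, precisely timed spike trains can be memorized using random delays and weights optimized offline. Lober et al. (9) simulate a spiking network that builds durations from elements repeated at a fixed interval.

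Closest to our mechanism are attractor networks in which an asymmetric kernel moves a bump along an evenly covered manifold (10, 11). Recall of sequence order by sparse, competing assemblies has been proved in discrete time (12). We know of no earlier theorem giving both uneven timing and extensive sequence length after a single Hebbian presentation in a network without delays.

The load scale $N/(p\log(1/p))$ is familiar from static sparse memories (13, 14). Our interference estimate uses a union bound over states, in the manner of Newman (15), and a light–heavy decomposition in the spirit of ref. 16.

**Recall of Arbitrary Tempo Changes.** Define the *dilation factor* $\lambda>0$ by

$$\int_0^\infty\!\!\int_0^\infty e^{-u-v}\,w\Big(\tau_0u+\frac v\lambda\Big)\,du\,dv=\frac{A_+-A_-}{2}.\tag{5}$$

The left side increases strictly from $0$ to $A_+$ as $\lambda$ goes from $0$ to $\infty$, so there is exactly one solution.

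A *run* is a block of consecutive patterns $\mu_0,\dots,\mu_1$ whose gaps $x_{\mu+1}-x_\mu$ are at most $T$. The tutor may contain one run or many.

**Theorem 1.** *There are constants $T_0,C>0$, depending only on $w,\tau_0,\gamma,n_*,n_0$, with the following property. Let $0<T_{\min}\le T\le T_0$. For every sufficiently small $\varepsilon>0$ there is $\alpha>0$ such that, if all gaps are at least $T_{\min}$ and*

$$p\le\alpha,\qquad pN\ge\frac{\log N}{\alpha},\qquad P\le\frac{\alpha N}{p\log(1/p)},\tag{6}$$

*then the following holds with probability at least $1-1/N$.*

*Take any run of duration at least $2C$, any cue for its first pattern $\mu_0$, and any $\varepsilon$-trajectory from that cue. Call $\mu$ interior if $x_{\mu_0}+C\le x_\mu\le x_{\mu_1}-C$. There is a recall period $[0,t_{\rm end}]$ on which the statements below hold, with $t_\mu$ any time at which $q_\mu$ is largest in that period.*

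- *(Complete recall.) For each interior $\mu$, we have $\sigma^\mu\ge1-3\varepsilon$ on a time interval of length $c'$, and $q_\mu(t_\mu)\ge c'$. Here $c'>0$ does not depend on $\mu,N,P,p$ or $\varepsilon$.*
- *(No spreading.) At each time, all but $2\varepsilon K$ of the total output comes from patterns whose tutor times lie in an interval of length $CT$. For interior $\mu$, we have $\sigma^\mu(t)\le\sqrt\varepsilon$ whenever $|t-t_\mu|>CT$.*
- *(Timing.) For all interior $\mu<\nu$,*

$$\big|t_\nu-t_\mu-\lambda(x_\nu-x_\mu)\big|\le CT\,(1+x_\nu-x_\mu)+Ce^{-(x_\mu-x_{\mu_0})/C}.\tag{7}$$

The constant $C$ does not depend on the range of tempos $T/T_{\min}$. The admissible $\varepsilon$ and $\alpha$ depend on both $T$ and $T_{\min}$.

At the largest load in Eq. 6, the patterns have entropy of order $N^2$. This is the order of the optimal capacity for static sparse patterns (14). When $pN$ is a large multiple of $\log N$, a single sequence may contain order $N^2/\log^2N$ patterns.

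**Origin of the Tempo Law.** We outline the argument here and give the proof in SI Appendices 1–3.

Place each pattern at its tutor time. Up to interference, the input at position $x$ is $h(x)=\sum_\nu\kappa(x-x_\nu)q_\nu$. Inhibition holds the threshold within $O(T^2)$ of the maximum of $h$. Only patterns within $O(T)$ of the maximizer $X$ then fire. The total activity is regulated, so the number of patterns available near $X$ is immaterial.

The height of the maximum can be evaluated in two ways. First, activity at $X$ raises $h(X)$ with weight $\kappa(0)$, so the height per unit activity relaxes to $\kappa(0)$. Second, $h'(X)=0$, so the height equals $(h+\tau_0h')(X)$. This is past activity filtered by

$$b(x):=\kappa(x)+\tau_0\kappa'(x)=\int_0^\infty e^{-u}w(x+\tau_0u)\,du,$$

which is nonincreasing for $x\ge0$.

Let $M(x)$ be the exponential of the time at which $X$ reaches $x$. Equating the two expressions gives, up to controlled errors,

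$$M(x)=\frac{2}{A_++A_-}\int_0^x|b'(y)|\,M(x-y)\,dy .$$

This is the renewal equation of a growing population, and Eq. 5 is its Euler–Lotka equation. Thus $M(x)$ grows like $e^{\lambda x}$, and recall time grows like $\lambda x$.

**Double-Sided Exponential Kernels.** Let $w(x)=m_2e^{-x/\tau_2}$ for $x>0$ and $w(x)=-m_1e^{x/\tau_1}$ for $x<0$. Restoring physical units, Eq. 5 gives the dilation factor

$$\frac{\tau}{\tau_2}\,\frac{A_+-A_-}{A_++A_-},\qquad A_+=\frac{m_2\tau_2}{\tau_2+\tau_0},\qquad A_-=\frac{m_1\tau_1}{\tau_1+\tau_0}.\tag{8}$$

If $m_1=0$ or $\tau_1=\tau_2$, this equals the factor in equation 19 of ref. 1, which was derived for an evenly timed tutor. In general the two differ.

Consider the measured kernel of Bi and Poo (17), as parametrized in ref. 1: $\tau_1=33.7$ ms, $\tau_2=16.8$ ms, and $m_1/m_2=1092/3108$. It produced periodic waves in the Gaussian model. With $\tau=\tau_0=10$ ms it satisfies our assumptions, and Eq. 8 gives about $0.24$. In the regime of Theorem 1, this kernel replays the tutor roughly four times faster.

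**Fast and Slow Passages.** Consider a passage of tutor duration $\Delta$ between two interior patterns, starting at least $C\log(1/T)$ after the start of the run. By Eq. 7, its recalled duration is $\lambda\Delta$ with relative error $O(T+T/\Delta)$. The bound is the same whatever precedes or follows the passage, and however many tempo changes it contains.

Events separated by long pauses can be stored by filling the pauses with further patterns. The filling needs no clock, since any times obeying the gap bounds will do.

## Discussion

**Implications for Neural Circuits.** In the regime of Theorem 1, the leading-order replay speed does not depend on the inhibition, the constant drive, the coding level, or the load. Rescaling the kernel also leaves it unchanged, as long as the assumptions still hold. The depressing half of the kernel affects the speed only through the number $A_-$.

Matching the tutor's absolute speed requires the single relation $\lambda=1$. Preserving the proportions between fast and slow passages requires no such tuning.

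The form of the tutor matters. With pulses of fixed shape, the coefficient in Eq. 2 depends only on the time between two pulses. When patterns are held, as in ref. 1, the coefficient also grows with both holding times, and this mixes the strength of a memory with its timing.

**Limitations and Open Questions.** The theorem does not apply to the Gaussian patterns or the held tutor of ref. 1. It resolves passages that are long compared with $T$, and does not assert that each individual gap is reproduced. The timing error may accumulate at relative rate $O(T)$.

The gain must be steep and the noise small. We have not estimated $T_0$ or $\alpha$ numerically, or proved a matching upper bound on the load. Correlated patterns and recurrent activity during learning remain to be treated.

**Summary.** With sparse patterns, steep gain, uniform inhibition and closely spaced tutor pulses, one Hebbian presentation stores a long sequence together with its changes of tempo. Eq. 5 gives the dilation of its replay.

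# Supporting Information

## SI Appendix 1

**Motion of the input maximum.** This appendix is deterministic. Constants $c,C>0$ depend only on $w$ and $\tau_0$, and may change between occurrences.

Let $(\pi_s)_{0\le s\le S}$ be a measurable family of probability measures on $\mathbb R$. Put

$$Q_s=e^{-s}\delta_0+\int_0^se^{u-s}\pi_u\,du,\qquad h_s=\kappa*Q_s,\qquad \Psi(s)=\sup_xh_s(x).\tag{A.1}$$

Call the family *$\rho$-competitive* if, for almost every $s$, the measure $\pi_s$ is supported on $\{h_s\ge\Psi(s)-\rho^2\}$.

**Proposition 1** (Competitive dynamics). *There is $\rho_0>0$, depending only on $w$ and $\tau_0$, such that every $\rho$-competitive family with $\rho\le\rho_0$ has the following properties.*

*(i) $h_s$ has a unique maximizer $X(s)$, and $\Psi(s)-h_s(x)\ge c\min\{(x-X(s))^2,1\}$.*

*(ii) $\Psi(s)\ge\kappa(0)/2$ and $|\Psi(s)-\kappa(0)|\le C(\rho+e^{-s})$.*

*(iii) $0<X(0)\le C$, and $c(s'-s)\le X(s')-X(s)\le C(s'-s)$ for $s\le s'$.*

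*(iv) If $x=X(s)\le x'=X(s')$, then $|s'-s-\lambda(x'-x)|\le C\rho(1+x'-x)+Ce^{-cx}$.*

We first record what is needed about the kernel.

**Lemma 1.** *The functions $\kappa$, $\kappa'$ and $b=\kappa+\tau_0\kappa'$ are bounded and Lipschitz, and $\kappa$ decays exponentially. Moreover:*

*(a) $b(0)=A_+$, $\kappa(0)=(A_+-A_-)/2$, and $\kappa'(0)>0$.*

*(b) $\kappa(x)\le\kappa(0)e^{x/\tau_0}$ for $x\le0$.*

*(c) On $[0,\infty)$, $b$ is nonnegative and nonincreasing, and $b'\le-c$ almost everywhere on $\{b\ge\kappa(0)/8\}$.*

*(d) The first positive zero $X_0$ of $\kappa'$ is a global maximizer of $\kappa$.*

*Proof.* Put $b_\pm(x)=\int_0^\infty e^{-u}w(x\pm\tau_0u)\,du$. Then $\kappa=(b_++b_-)/2$, and $\tau_0b_\pm'=\pm(b_\pm-w)$ almost everywhere. Hence $\kappa\pm\tau_0\kappa'=b_\pm$. This gives the regularity, the identity $b=b_+$, and (a). Exponential decay is inherited from $w$.

For $x\le0$ we have $b_-\le0$, so $e^{-x/\tau_0}\kappa(x)$ is nondecreasing there. This proves (b).

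On $(0,\infty)$ the kernel $w$ decreases to zero, so $b$ does too, and $w\ge b$. Choose $a>0$ with $w(a)\le\kappa(0)/16$. If $x>0$ and $b(x)\ge\kappa(0)/8$, then almost everywhere

$$-\tau_0b'(x)=\int_0^\infty e^{-u}\big(w(x)-w(x+\tau_0u)\big)du\ge e^{-a/\tau_0}\kappa(0)/16 .$$

This proves (c).

The zero $X_0$ exists because $\kappa(0)>0$, $\kappa'(0)>0$ and $\kappa\to0$. For $x\ge X_0$ we have $\kappa+\tau_0\kappa'\le b(X_0)=\kappa(X_0)$, which forces $\kappa\le\kappa(X_0)$. Since $\kappa$ increases on $[0,X_0]$, part (b) completes the proof of (d). □

*Proof of Proposition 1.* Put $c_1=\kappa'(0)/(4\|\kappa''\|_\infty)$. We will choose a small constant $\ell_2<X_0$, then $\ell_1\le\ell_2/2$, and finally $\rho_0$. We require from the start that $\kappa'\ge\kappa'(0)/2$ on $[-2\ell_2,2\ell_2]$.

Call $S'\le S$ *good* if there is a continuous choice of maximizers $X(s)$ on $[0,S']$, with $X(0)=X_0$, such that:

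- $X(s')-X(s)\ge c_1(s'-s)$ whenever $s\le s'\le S'$;
- $\pi_s$ is supported within $\ell_1$ of $X(s)$ for almost every $s\le S'$.

The value $0$ is good. In Steps 1–4 we assume that $S'$ is good and that $s\le S'$.

*Step 1: Height.* The map $s\mapsto h_s$ is Lipschitz in the uniform norm, with derivative $-h_s+\kappa*\pi_s$ almost everywhere. The function $s'\mapsto\Psi(s')-h_{s'}(X(s))$ has a minimum at $s'=s$. Hence, almost everywhere,

$$\Psi'(s)=-\Psi(s)+(\kappa*\pi_s)(X(s)).\tag{A.2}$$

The last term is $\kappa(0)+O(\ell_1)$, and $\Psi(0)=\kappa_{\max}$. So $\Psi\ge\kappa(0)/2$ if $\ell_1$ is small.

*Step 2: Curvature.* Let $I_s=[X(s)-\ell_2,X(s)+\ell_2]$. For $u\le s$, the measure $\pi_u$ can charge $[X(s)-\ell_2,\infty)$ only if $s-u\le2\ell_2/c_1$. This half-line excludes $0$, so its $Q_s$-mass is at most $2\ell_2/c_1$.

Put $g_s=h_s+\tau_0h_s'=b*Q_s$, so that $g_s(X(s))=\Psi(s)$. For $x\in I_s$ and small $\ell_2$,

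$$\int_{y<x}b(x-y)\,Q_s(dy)\ge\kappa(0)/2-C\ell_2\ge\kappa(0)/4 .$$

The set $\{y<x:\ b(x-y)\ge\kappa(0)/8\}$ therefore has mass at least $\kappa(0)/(8A_+)$. Lemma 1(c) gives $g_s'\le-c+C\ell_2$ almost everywhere on $I_s$. Also $|h_s'|\le C\ell_2$ there. Since $\tau_0h_s''=g_s'-h_s'$, we can fix $\ell_2$ and $c_2>0$ so that

$$h_s''\le-2c_2\quad\text{almost everywhere on }I_s.\tag{A.3}$$

*Step 3: Points ahead.* Let $x_+=X(s)+\ell_2$. The measure $Q_s$ is supported to the left of $x_+$, so $g_s$ is nonincreasing on $[x_+,\infty)$. By Eq. A.3, $h_s'(x_+)<0$. Thus $h_s+\tau_0h_s'\le h_s(x_+)$ on this half-line. It follows that $h_s\le h_s(x_+)\le\Psi(s)-c_2\ell_2^2$ there.

*Step 4: Points behind.* Fix $x\le X(s)-\ell_2$ and put $Z(u)=\Psi(u)-h_u(x)$. Let $u_0$ be the first time at which $X(u)\ge x+\ell_2$. If $u_0>0$, then $Z(u_0)\ge c_2\ell_2^2$ by Eq. A.3. If $u_0=0$, then $Z(0)\ge\kappa_{\max}-\kappa(X_0-\ell_2)>0$.

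For $u_0\le u\le s$, the support of $\pi_u$ lies at least $\ell_2/2$ to the right of $x$. Eq. A.2 and Lemma 1(b) give

$$Z'\ge-Z+\kappa(0)\big(1-e^{-\ell_2/(2\tau_0)}\big)-C\ell_1 .$$

Fix $\ell_1$ so that the constant on the right is positive. Together with Step 3, this yields a constant $c_3>0$ such that

$$\Psi(s)-h_s\ge c_3\quad\text{outside the interior of }I_s.\tag{A.4}$$

*Step 5: Continuation.* Let $S'\le s\le\min(S'+\delta,S)$. Then $Q_s-Q_{S'}$ has total variation at most $2\delta$. So $h_s$ and its first two derivatives differ from those of $h_{S'}$ by at most $C\delta$ in $L^\infty$.

For a small constant $\delta$, independent of $S'$ and $\rho$, we obtain $h_s''\le-c_2$ on $I_{S'}$ and $\Psi(s)-h_s\ge c_3/2$ outside its interior. Thus $h_s$ has a unique maximizer $X(s)\in I_{S'}$. For small $\rho_0$, the measure $\pi_s$ is supported in $I_{S'}$ and within $C\rho\le\ell_1$ of $X(s)$.

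For $s<s'$ in this time interval, $h_s'(X(s))=0$ gives

$$h_{s'}'(X(s))=\int_s^{s'}e^{u-s'}(\kappa'*\pi_u)(X(s))\,du\in\Big[\tfrac14\kappa'(0)(s'-s),\ C(s'-s)\Big].$$

Since $-\|\kappa''\|_\infty\le h_{s'}''\le-c_2$ on $I_{S'}$, it follows that $c_1(s'-s)\le X(s')-X(s)\le C(s'-s)$.

Hence $\min(S'+\delta,S)$ is good, and by iteration so is $S$. This proves (iii), and Eqs. A.3 and A.4 give (i). Because $\pi_s$ is supported within $C\rho$ of $X(s)$, Eq. A.2 integrates to

$$e^s\Psi(s)=\kappa_{\max}+\kappa(0)(e^s-1)+O(\rho e^s).\tag{A.5}$$

With Step 1, this proves (ii).

*Step 6: The renewal equation.* Define $M=0$ on $(-\infty,0)$, $M=1$ on $[0,X_0]$, and $M(X(s))=e^s$. The Stieltjes measure $dM$ is $\delta_0$ plus the image of $e^u\,du$ under $X$.

Let $x=X(s)$. Use $\Psi(s)=(b*Q_s)(x)$, and replace each $\pi_u$ by $\delta_{X(u)}$. Since $b$ is Lipschitz,

$$\begin{aligned}e^s\Psi(s)&=\int_{[0,x]}b(x-y)\,dM(y)+O(\rho e^s)\\&=A_+M(x)+\int_0^xb'(y)M(x-y)\,dy+O(\rho e^s).\end{aligned}$$

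Comparison with Eq. A.5, using $b(X_0)=\kappa_{\max}$, gives

$$M=k*M+F+\vartheta M,\qquad|\vartheta(x)|\le C\rho,\tag{A.6}$$

where, on $[0,\infty)$,

$$k=\frac{-b'}{A_+-\kappa(0)},\qquad F(x)=\frac{b(\min\{x,X_0\})-\kappa(0)}{A_+-\kappa(0)}\in(0,1].$$

On $[0,X_0]$, Eq. A.6 holds with $\vartheta=0$ by direct calculation.

Eq. 5 says that $\lambda\int_0^\infty e^{-\lambda y}b(y)\,dy=\kappa(0)$. Integration by parts turns this into $\int_0^\infty e^{-\lambda y}k(y)\,dy=1$. So $f(y)=e^{-\lambda y}k(y)$ is a probability density.

*Step 7: Solution.* We use the exponential form of the renewal theorem (18, 19). It states that, if a probability density $f$ on $[0,\infty)$ is bounded by a decaying exponential, then $R=\sum_{j\ge1}f^{*j}$ satisfies

$$|R(y)-R_\infty|\le Ce^{-cy},\qquad R_\infty^{-1}=\int_0^\infty yf(y)\,dy .$$

Put $U=e^{-\lambda x}M$ and $F_\lambda=e^{-\lambda x}F$. Iterating Eq. A.6 gives

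$$U=F_\lambda+\vartheta U+R*(F_\lambda+\vartheta U).$$

Define

$$V(x)=R_\infty\int_0^\infty F_\lambda+R_\infty\int_0^x\vartheta U .$$

Then $V(0)$ is a positive constant, and for some $c_4>0$,

$$|U(x)-V(x)|\le Ce^{-c_4x}+C\rho\Big(U(x)+\int_0^xe^{-c_4y}U(x-y)\,dy\Big).$$

Suppose that $U\le C_1V$ on $[0,x]$. Then $V>0$ there, and $|(\log V)'|\le CC_1\rho\le c_4/2$ for small $\rho$. Consequently $V(x)\ge V(0)e^{-c_4x/2}$ and $V(x-y)\le V(x)e^{c_4y/2}$. Therefore

$$|U(x)/V(x)-1|\le Ce^{-c_4x/2}+CC_1\rho,\tag{A.7}$$

with $C$ independent of $C_1$. Choose $C_1$ large and then $\rho_0$ small. The hypothesis holds at $x=0$, and Eq. A.7 strictly improves it. By continuity it holds on all of $[0,X(S)]$.

For $x'\ge x\ge C$, we conclude that

$$|\log U(x')-\log U(x)|\le C\rho(1+x'-x)+Ce^{-c_4x/2}.$$

By (iii), $\log U$ is Lipschitz, so this extends to all $x\ge0$ after enlarging $C$. Since $\log U(X(s))=s-\lambda X(s)$, this is (iv). □

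## SI Appendix 2

**Interference between patterns.** Let $W$ be given by the right side of Eq. 2, with $W_{ii}=0$ and with arbitrary deterministic coefficients $a_{\mu\nu}$ in place of $\kappa(x_\mu-x_\nu)$. Write

$$\bar a_k=\max_\mu|a_{\mu,\mu-k}|,\qquad u_\mu(\boldsymbol r)=\sum_\nu a_{\mu\nu}q_\nu(\boldsymbol r).$$

The next estimate is uniform over states, so it applies along a trajectory of any duration.

**Proposition 2** (Uniform interference bound). *Let $B\ge1$ and $0<\zeta<1$. There are $\alpha,\beta\in(0,\zeta)$, depending only on $B$ and $\zeta$, with the following property. For a set $J$ of neurons put $H(J)=\{\mu:|S_\mu\cap J|>\beta K\}$. If $\sum_k\bar a_k\le B$ and Eq. 6 holds, then with probability at least $1-1/N$:*

*(a) $\big||S_\mu|-K\big|\le\beta^3K$ for all $\mu$, and $|S_\mu\cap S_\nu|\le\beta^3K$ for all $\mu\ne\nu$.*

*(b) If $|J|\le K$, then $\sum_{\mu\in H(J)}|S_\mu\cap J|\le|J|+\zeta K$.*

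*(c) If $|J|\le K$, $\boldsymbol r\in[0,1]^N$ and $\|\boldsymbol r\|_1\le K$, then*

$$\Big|\sum_{i\in J}(W\boldsymbol r)_i-\sum_{\mu\in H(J)}|S_\mu\cap J|\,u_\mu(\boldsymbol r)\Big|\le\zeta K .$$

*Proof.* Put

$$\ell=\log(1/p),\qquad\Lambda=100B/\zeta,\qquad\beta=1/(48\Lambda),\qquad s_0=\Lambda\ell/K .$$

We take $\alpha$ sufficiently small in terms of $B$ and $\zeta$. Eq. 6 gives $P\le N^2$ and $\ell\le\log N\le\alpha K$, so $s_0$ is small. In this proof $C$ denotes an absolute constant.

*Step 1: Near disjointness.* By binomial tail bounds, the two inequalities in (a) fail for given indices with probabilities at most $2e^{-\beta^6K/3}$ and $(ep/\beta^3)^{\beta^3K}$. A union bound proves (a) with probability at least $1-1/(2N)$.

Assume (a), and let $|F|\le3K$. Any $j$ members of $H(F)$ satisfy

$$j\beta K\le\sum|S_\mu\cap F|\le|F|+j^2\beta^3K/2 .$$

This is impossible for $j=\lceil4/\beta\rceil$. Hence

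$$|H(F)|\le4/\beta,\qquad\sum_{\mu\in H(F)}|S_\mu\cap F|\le|F|+8\beta K,\tag{A.8}$$

which proves (b).

The expression in (c) is linear in $\boldsymbol r$. By convexity it suffices to treat $\boldsymbol r=\mathbf 1_E$ with $|E|\le2K$. Fix $J$ and $E$, and put $F=J\cup E$. Call $\mu$ *heavy* if $\mu\in H(F)$, and *light* otherwise. Define

$$Y_{\mu\nu}=\sum_{i\in J,\ j\in E,\ i\ne j}\xi_i^\mu\xi_j^\nu,\qquad\widetilde Y_{\mu\nu}=Y_{\mu\nu}\mathbf 1\{\mu,\nu\text{ light}\}.$$

Then $\sum_{i\in J}(W\mathbf 1_E)_i=K^{-1}\sum_{\mu,\nu} a_{\mu\nu}Y_{\mu\nu}$. Steps 2 and 3 do not condition on (a).

*Step 2: One light pair.* We claim that, including when $\mu=\nu$,

$$\mathbb E\,e^{s\widetilde Y_{\mu\nu}}\le\exp(C\Lambda^2p^2\ell^2)\qquad\text{for }|s|\le s_0.\tag{A.9}$$

Drop the indices. Independence of the neurons gives $\mathbb EY=0$ and $\mathbb EY^2\le4K^2p^2$. The probability that $\mu$ or $\nu$ is heavy is at most $2(3ep/\beta)^{\beta K}\le p^2$. By Cauchy–Schwarz, $|s\,\mathbb E\widetilde Y|\le2\Lambda\ell p^2$.

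If both indices are light, let $D$ be the largest of the numbers $|\sum_{i\in G}\xi_i^{\mu'}|$, over $G\in\{J,E,F\}$ and $\mu'\in\{\mu,\nu\}$. Otherwise let $D=0$. Then $D\le\beta K$.

When both indices are light, the omitted terms with $i=j$ have total size at most $\sum_{i\in F}|\xi_i^\mu|\le D+6pK$. Hence $|\widetilde Y|\le D^2+D+6pK$, and for small $\alpha$,

$$|s\widetilde Y|\le2s_0D^2+1 .$$

Bennett's inequality gives

$$\mathbb P(D\ge d)\le12e^{-\psi(d)},\qquad\psi(d)=\frac d2\log\Big(1+\frac d{3pK}\Big).$$

Let $y\ge1$ and $d=\sqrt{y/s_0}$. We need only consider $d\le\beta K$.

- Suppose $d\le K\sqrt p$. Since $\psi(d)/d^2$ is decreasing, for small $p$ we have $\psi(d)\ge d^2/(2K\sqrt p)=y/(2\Lambda\ell\sqrt p)\ge4y+2\ell$.
- Suppose $d>K\sqrt p$. Then $\psi(d)\ge d\ell/6$ for small $p$. We have $d\ell/12\ge d^2\ell/(12\beta K)=4y$. We also have $d\ell/12\ge2\ell$, because $d\ge s_0^{-1/2}\ge24$.

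Thus $\mathbb P(s_0D^2\ge y)\le12p^2e^{-4y}$ for all $y\ge1$.

Now use $e^v\le1+v+Cv^2$ for $|v|\le3$, and $e^v\le1+v+e^{|v|}$ in general. This gives

$$\mathbb Ee^{s\widetilde Y}\le1+2\Lambda\ell p^2+Cs_0^2K^2p^2+\mathbb E\big[e^{2s_0D^2+1};\ s_0D^2\ge1\big].$$

The last term is at most $Cp^2$, and Eq. A.9 follows.

*Step 3: All light pairs.* Put $\Sigma=\sum a_{\mu\nu}\widetilde Y_{\mu\nu}$. For each $k$, split the pairs $(\mu,\mu-k)$ into two classes so that distinct pairs in one class share no index. The terms within a class are independent.

Apply convexity of the exponential, with weight $\bar a_k/(2B)$ on each class. These weights sum to at most one. By Eqs. A.9 and 6,

$$\mathbb E\,e^{\pm s_0\Sigma/(2B)}\le\exp(CP\Lambda^2p^2\ell^2)\le\exp(C\alpha\Lambda^2K\ell)\le e^{K\ell}.$$

Markov's inequality gives $\mathbb P(|\Sigma|>\zeta K^2/2)\le2e^{-24K\ell}$. There are at most $(e/p)^{3K}\le e^{6K\ell}$ choices of $(J,E)$. So, with probability at least $1-1/(2N)$, we have $|\Sigma|\le\zeta K^2/2$ for all of them.

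*Step 4: Pairs with a heavy index.* Assume (a). Write $q_\mu^J=q_\mu(\mathbf 1_J)$ and $q_\mu^E=q_\mu(\mathbf 1_E)$. These are at most $\beta$ in absolute value for light $\mu$. By Eq. A.8, their absolute values sum to at most $5$ over heavy $\mu$. All row and column sums of $|a|$ are at most $B$.

We have $|K^{-2}Y_{\mu\nu}-q_\mu^Jq_\nu^E|\le1/K$. Making this replacement in all pairs with a heavy index costs at most $8B/(\beta K)$. The pairs with $\mu$ light and $\nu$ heavy then contribute at most $5B\beta$. What remains is

$$\sum_{\mu\in H(F)}q_\mu^J\,u_\mu(\mathbf 1_E).$$

Each $q_\mu^J$ differs by at most $\beta$ from $K^{-1}|S_\mu\cap J|\,\mathbf 1\{\mu\in H(J)\}$, and $H(J)\subset H(F)$. Moreover,

$$\sum_{\mu\in H(F)}|u_\mu(\mathbf 1_E)|\le5B+B\beta|H(F)|\le9B .$$

The total error in this step is therefore at most $8B/(\beta K)+14B\beta\le\zeta/2$. Together with Step 3, this proves (c). □

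## SI Appendix 3

**Proof of Theorem 1.** Constants $c,C$ now depend only on $w,\tau_0,\gamma,n_*,n_0$. Constants $C'$ may also depend on $T$ and $T_{\min}$, but not on $\varepsilon$. We choose $T_0$ first, then $\varepsilon$, then $\alpha$.

Since $|x_\mu-x_{\mu-k}|\ge|k|T_{\min}$ and $\kappa$ decays exponentially, the coefficients $a_{\mu\nu}=\kappa(x_\mu-x_\nu)$ satisfy $\sum_k\bar a_k\le B$ with $B=C'$. Work on the event of Proposition 2 with $\zeta=\varepsilon^3$. The rest of the proof is deterministic.

Translate the tutor times so that $x_{\mu_0}=0$, and put $L=x_{\mu_1}$.

*Step 1: Reduced variables.* Write $u_\mu(t)=u_\mu(\boldsymbol r(t))$ and $\theta=\gamma(n-n_*)$. Define

$$\mathcal A_t=\{\mu:u_\mu(t)>\theta(t)-2\varepsilon\},\qquad\omega_t=\sum_{\mu\in\mathcal A_t}\sigma^\mu(t)\,\delta_{x_\mu},$$

$$\bar Q_t=n_0e^{-t}\delta_0+\int_0^te^{t'-t}\omega_{t'}\,dt' .$$

Let $\bar n$ be the mass of $\bar Q_t$, and $|\omega_t|$ the mass of $\omega_t$. Put

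$$\bar u_t=\kappa*\bar Q_t,\qquad\bar\theta=\gamma(\bar n-n_*),\qquad G=\sup_x\bar u_t(x)-\bar\theta,$$

$$\mathcal E=|n-\bar n|+\max_\mu\big|q_\mu-\bar Q_t(\{x_\mu\})\big| .$$

Both $G$ and $\mathcal E$ are continuous. The cue assumption gives $G(0)<0$. Proposition 2(a) and $p\le\varepsilon$ give $\mathcal E(0)\le C\varepsilon$.

Set $j_0=\lceil2n_0\rceil$, $C_0=n_0j_0^2\|\kappa''\|_\infty$, and $\delta=(B+\gamma+2)\sqrt\varepsilon$. We require $\delta\le C_0T^2/2$. Let $t'_1\in(0,\infty]$ be the first time at which $\mathcal E=\sqrt\varepsilon$ or $G=2C_0T^2$. Up to that time,

$$\begin{aligned}\mu\in\mathcal A_t&\ \Longrightarrow\ \bar u_t(x_\mu)\ge\bar\theta-\delta,\\ \bar u_t(x_\mu)\ge\bar\theta+\delta&\ \Longrightarrow\ u_\mu\ge\theta+2\varepsilon .\end{aligned}\tag{A.10}$$

Steps 2 and 3 concern $t\le t'_1$.

*Step 2: The reduced dynamics is competitive.* If $\mathcal A_t$ is nonempty, Eq. A.10 gives $(\gamma-\kappa_{\max})\bar n\le\gamma n_*+\delta$, so $\bar n<n_0$. If it is empty, $\bar n$ decays. Hence $\bar n\le n_0$. Also $\sup\bar u_t\ge0$, so $\bar\theta\ge-2C_0T^2$. For small $T_0$ this gives $\bar n\ge1$.

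Introduce the clock

$$s(t)=t+\log(\bar n(t)/n_0).$$

It satisfies $\dot s=|\omega_t|/\bar n\ge0$ and $t-\log n_0\le s(t)\le t$. Put $\pi_{s(t)}=\omega_t/|\omega_t|$, which defines $\pi_s$ for almost every $s$. Since $e^t|\omega_t|/n_0=e^s\dot s$, a change of variables shows that $\bar Q_t/\bar n=Q_{s(t)}$, with $Q_s$ as in Eq. A.1.

By Eq. A.10, every $\mu\in\mathcal A_t$ satisfies

$$\Psi(s(t))-h_{s(t)}(x_\mu)\le(G+\delta)/\bar n\le3C_0T^2.\tag{A.11}$$

So Proposition 1 applies with $\rho=\sqrt{3C_0}\,T$. Write $X_t=X(s(t))$. All patterns in $\mathcal A_t$ lie within $CT$ of $X_t$, and therefore $|\mathcal A_t|\le C'$. From $\bar\theta=\bar n\Psi-G$ and $\bar n\le n_0$ we also obtain $\kappa(0)/4\le\theta\le C$.

*Step 3: Which neurons fire.* We have $0\le r_i\le2n_0$ and $n\le2n_0$. Proposition 2(c) therefore applies to $\boldsymbol r/(2n_0)$.

Suppose that a set $J$ of $\lceil\varepsilon K\rceil$ neurons outside $\bigcup_{\mu\in\mathcal A_t}S_\mu$ all have $z_i>-\varepsilon$. Then $H(J)$ is disjoint from $\mathcal A_t$. Since $\theta-2\varepsilon>0$, Proposition 2(b,c) bounds the mean of $(W\boldsymbol r)_i$ over $J$ by

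$$(\theta-2\varepsilon)(1+\varepsilon^2)+2n_0\varepsilon^2<\theta-\varepsilon .$$

This is a contradiction. By Eq. 4,

$$\text{the output outside }\textstyle\bigcup_{\mu\in\mathcal A_t}S_\mu\text{ is at most }2\varepsilon K.\tag{A.12}$$

Next suppose that $u_\mu\ge\theta+2\varepsilon$. Any $J\subset S_\mu$ of size $\lceil\varepsilon K\rceil$ has $H(J)=\{\mu\}$, by Proposition 2(a). The mean of $z_i$ over $J$ is then at least $2\varepsilon-2n_0\varepsilon^2>\varepsilon$. So fewer than $\varepsilon K$ neurons of $S_\mu$ have $z_i<\varepsilon$. With Eqs. 4 and A.10,

$$\bar u_t(x_\mu)\ge\bar\theta+\delta\ \Longrightarrow\ \mu\in\mathcal A_t\ \text{ and }\ \sigma^\mu\ge1-3\varepsilon.\tag{A.13}$$

Always $\sigma^\mu\le1+\varepsilon$. Combining Eq. A.12, Proposition 2(a) and $|\mathcal A_t|\le C'$, we get $\sigma^\mu\le C'\varepsilon$ for $\mu\notin\mathcal A_t$. The same facts and $p\le\varepsilon$ give

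$$\Big|\frac{\|\boldsymbol\sigma\|_1}K-|\omega_t|\Big|+\max_\mu\Big|\frac{\boldsymbol\xi^\mu\cdot\boldsymbol\sigma}K-\omega_t(\{x_\mu\})\Big|\le C'\varepsilon .$$

The true and reduced variables are exponential filters of these respective inputs. Hence $\mathcal E\le C'\varepsilon<\sqrt\varepsilon$.

*Step 4: Inhibition tracks the maximum.* As in Eq. A.2, almost everywhere

$$\dot G=-G+(\kappa*\omega_t)(X_t)-\gamma|\omega_t|+\gamma n_* .\tag{A.14}$$

Let $t_{\rm end}$ be the first time at which $X_t=L-j_0T$, or $t'_1$ if that comes first. It is finite, because $s(t)\ge t-\log n_0$ and $X$ has speed bounded below.

For $t\le t_{\rm end}$, the interval $[X_t,X_t+j_0T]$ lies in $[0,L]$ and contains at least $j_0$ tutor times. By Taylor's theorem, $\bar u_t\ge\max\bar u_t-C_0T^2/2$ at each of them. If $G\ge C_0T^2$, then Eq. A.13 gives $|\omega_t|\ge j_0/2\ge n_0$, and

$$\dot G\le\gamma n_*-(\gamma-\kappa_{\max})n_0<0 .$$

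Thus $G\le C_0T^2$ on $[0,t_{\rm end}]$. With Step 3, this shows that $t_{\rm end}<t'_1$. The maximizer therefore reaches $L-j_0T$.

For a lower bound, put $G_0=cT_{\min}^2$. By Proposition 1(i), we can choose $c$ so that each set $\{\Psi(s)-h_s\le2G_0\}$ has diameter less than $T_{\min}$. We require $\delta\le G_0/2$.

Whenever $G\le G_0$, the first inequality in Eq. A.11 shows that $|\mathcal A_t|\le1$, so $|\omega_t|\le1+\varepsilon$. Also $(\kappa*\omega_t)(X_t)\ge0$, because $\kappa$ is positive near zero. Since $n_*\ge2$, Eq. A.14 gives $\dot G\ge\gamma/2$. There is therefore a constant $t'_0\le C$ such that

$$G_0\le G\le C_0T^2\qquad\text{on }[t'_0,t_{\rm end}].\tag{A.15}$$

Finally, $\bar n\,(\gamma-\Psi)=\gamma n_*-G$. On the interval in Eq. A.15 this gives

$$t=s(t)+\log\frac{n_0\big(\gamma-\Psi(s(t))\big)}{\gamma n_*}+O(T^2).\tag{A.16}$$

The logarithm is Lipschitz in $s$, since $\Psi$ is Lipschitz and $\Psi\le\kappa_{\max}<\gamma$.

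*Step 5: Recall times.* Let $\mu$ be interior. Put $s_\mu=X^{-1}(x_\mu)$, and choose $t_\mu^\circ$ with $s(t_\mu^\circ)=s_\mu$. If the constant defining interior patterns is large enough, then $s_\mu\ge t'_0+1$ and $t_\mu^\circ\le t_{\rm end}-1$.

If $\mu\in\mathcal A_t$, then $|X_t-x_\mu|\le CT$, and so $|s(t)-s_\mu|\le CT$. In particular $t\ge s(t)\ge t'_0$, and Eq. A.16 gives $|t-t_\mu^\circ|\le CT$. Outside this window, $\sigma^\mu\le C'\varepsilon\le\sqrt\varepsilon$.

At time $t_\mu^\circ$ we have $\bar u_t(x_\mu)-\bar\theta=G\ge G_0$. This difference is $C'$-Lipschitz in $t$, and $\delta\le G_0/2$. By Eq. A.13, $\sigma^\mu\ge1-3\varepsilon$ on an interval of length at least $1/C'$. The maximum of $\bar Q_t(\{x_\mu\})$ is therefore bounded below by a positive constant independent of $\varepsilon$. Since $\mathcal E\le C'\varepsilon$, the same holds for $q_\mu$. This proves complete recall.

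The function $\bar Q_t(\{x_\mu\})$ vanishes before the window and decays at rate one after it. At distance more than $T$ from the window, it is thus below its maximum by at least $1/C'$. For small $\varepsilon$, every maximizer $t_\mu$ of $q_\mu$ consequently satisfies $|t_\mu-t_\mu^\circ|\le CT$. Together with Eq. A.12 and Step 2, this proves that there is no spreading.

For interior $\mu<\nu$, Eq. A.16 and Proposition 1(ii) now give

$$t_\nu-t_\mu=s_\nu-s_\mu+O\big(T+e^{-s_\mu}\big).$$

Proposition 1(iii) gives $s_\mu\ge cx_\mu-C$. Applying Proposition 1(iv) with $\rho=\sqrt{3C_0}\,T$ yields Eq. 7. □
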